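\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,bm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Detection boundary for multivariate allometric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\\
In the multivariate allometric regression model, explanatory variables move the mean of the responses only along the first principal eigenvector of the error covariance matrix.
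This paper determines how large such an effect must be in order to be detected when that eigenvector is unknown.
The errors are normal, the number of explanatory variables is fixed, and the sample size $n$ tends to infinity.
No condition is placed on the dimension $p$ or on the eigenvalues.
The minimax detection boundary for the squared effect size is given, up to constant factors, by an explicit function of $n$ and the eigenvalues.
It is attained by combining a trace test with analyses of variance on leading principal components of the total sum-of-squares matrix.
The test keeps its level in finite samples for every covariance matrix.
It has one tuning integer that depends on the eigenvalues, and a version without tuning loses at most the square root of an iterated logarithm.
For a single bounded spike over unit eigenvalues, with $p$ proportional to $n$, the boundary falls from $p^{1/2}$ to $1$ across the Baik--Ben Arous--P\'ech\'e threshold and is of order $p^{1/3}$ in the critical window.
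\vspace{3mm}\\
{\bf Keywords}:
local law,
minimax test,
multivariate regression model,
principal component analysis,
weak identifiability.
\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62H15, 62H25, 62C20, 60B20

\allowdisplaybreaks[4]

\section{Introduction}\label{sec:1}

A first question in multivariate regression is whether the explanatory variables have any effect on the responses.
With many responses, an effect of unknown direction has to be large before it can be detected.
The multivariate allometric regression model of Tarpey and Ivey (2006) ties that direction to the first principal eigenvector of the covariance matrix, so the residuals indicate where to look.
However, this eigenvector may itself be impossible to estimate.
We determine, for every covariance matrix, the order of the smallest effect that can be detected in this model.

Let
\begin{equation}\label{MAR}
\bm Y=\bm 1_n\bm\mu'+\bm X\bm\alpha\bm\gamma_1'+\bm E,\qquad
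{\rm vec}(\bm E)\sim\mathcal N_{np}(\bm 0_{np},\bm\Sigma\otimes\bm I_n),\qquad
\bm\Sigma=\bm\Gamma\bm\Lambda\bm\Gamma'.
\end{equation}
Here $\bm Y$ is $n\times p$, $\bm X$ is a known $n\times q$ matrix of rank $q<n-1$ with $\bm X'\bm 1_n=\bm 0_q$, $\bm\Gamma=(\bm\gamma_1,\dots,\bm\gamma_p)$ is orthogonal, and $\bm\Lambda={\rm diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$.
Ties among the eigenvalues are allowed.
We test $H_0:\bm\alpha=\bm 0_q$ and measure the effect by
\[ c=\|\bm X\bm\alpha\|^2 .\]
Put $N=n-1$, let $t_0$ be the unique root in $(\lambda_1,\infty)$ of
\begin{equation}\label{t0}
\sum_{j=1}^p\frac{\lambda_j^2}{(t_0-\lambda_j)^2}=N,
\end{equation}
and define
\begin{equation}\label{rk}
\kappa=\sum_{j=1}^p\frac{\lambda_j^2}{\lambda_1^2}\left(\frac{t_0-\lambda_1}{t_0-\lambda_j}\right)^3,
\qquad
r=\frac{N(t_0-\lambda_1)^2}{\lambda_1\sqrt\kappa}.
\end{equation}

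Our main result is that $r$ is the detection boundary as $n\to\infty$ with $q$ fixed, however $p$ and $\bm\Lambda$ vary with $n$.
If $c/r\to0$, no test has nontrivial power uniformly in $(\bm\mu,\bm\Gamma)$, even when $\bm\Lambda$ is known (Theorem~\ref{thm:lower}).
If $c/r\to\infty$, an explicit test has power tending to one (Theorem~\ref{thm:upper}).
The quantity $\kappa$ is the order of the number of principal components that this test should retain.
If nothing is known about $\bm\Lambda$, the loss is at most a factor $\{\log\log(16+\kappa)\}^{1/2}$.
One always has $\lambda_1\le r\le\|\bm\Sigma\|_{\rm F}$.
The lower end is the boundary for known $\bm\gamma_1$, and the upper end is reached by a test that ignores the allometric constraint.

The model \eqref{MAR} is the regression version of allometric extension (Bartoletti et al., 1999).
Tsukuda and Matsuura (2024) estimated $\bm\gamma_1$ from weighted sum-of-squares matrices and gave sufficient conditions for consistency under weak identifiability regimes and large $p$, large $n$ regimes.
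Their conclusions depend on whether $\bm\alpha$ vanishes, and their weight uses an estimate of $c$; this is the motivation of the present work.
Tsukuda and Matsuura (2026) proved asymptotic normality of these estimators and tested the parallelism of the two directions, for fixed $p$ and $c$ of order $n$.

Tests of a mean effect based on traces go back to Dempster (1958) and Bai and Saranadasa (1996), and work on the scale $\|\bm\Sigma\|_{\rm F}$.
Li et al.\ (2020) computed the local power of spectral shrinkage tests for $p$ proportional to $n$ and $c$ of order $\sqrt n$, and Wang and Xu (2021) studied a test suited to spiked covariance matrices.
L\"auter (1996) and L\"auter et al.\ (1998) showed that classical tests remain exact when applied to principal components of the total sum-of-squares matrix.
Our test is built from their statistics.
We know of no earlier result that gives matching upper and lower bounds for the alternative \eqref{MAR} with general eigenvalues, or in the critical window of a single spike.

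The proof requires knowing how the first population component is spread over the sample components.
For finitely many spikes this was studied by Paul (2007) and Bloemendal et al.\ (2016).
For general covariance matrices, the local laws of Knowles and Yin (2017) and Fan et al.\ (2026) apply on regular parts of the spectrum and lose small powers of $n$.
Neither restriction is affordable here, so we prove a local law for normal data with absolute constants and no regularity assumption.
It uses integration by parts for high moments, as in Lee and Schnelli (2018) and Bourgade et al.\ (2022), and the description of the limiting spectrum in Silverstein and Choi (1995).
Equation \eqref{t0} also determines the centering of the largest sample eigenvalue in El Karoui (2007).
The use of random signs in the lower bound follows Ingster and Suslina (2003), and the scan over dyadic dimensions follows Spokoiny (1996).

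\section{Conventional tests}\label{sec:2}

Let
\[
\bm S_R=\bm Y'\bm X(\bm X'\bm X)^{-1}\bm X'\bm Y,\qquad
\bm S_T=\bm Y'(\bm I_n-n^{-1}\bm 1_n\bm 1_n')\bm Y,
\]
and let $\hat{\bm\gamma}_i$ be the $i$-th principal eigenvector of $\bm S_T$.
We use
\[
T_0=N\tr(\bm S_R)-q\tr(\bm S_T),\qquad V=\tr(\bm S_T^2)-N^{-1}(\tr(\bm S_T))^2,
\]
and
\[
T_k=N\sum_{i=1}^k\frac{\hat{\bm\gamma}_i'\bm S_R\hat{\bm\gamma}_i}{\hat{\bm\gamma}_i'\bm S_T\hat{\bm\gamma}_i},\qquad 1\le k\le\min\{p,N\}.
\]
The statistic $T_0/(N-q)$ is the estimator of $c$ used by Tsukuda and Matsuura (2024), and $T_k/N$ is Pillai's trace computed from the first $k$ principal component scores.

The problem is invariant under a change of scale, so {\em we take $\lambda_1=1$ in Sections~\ref{sec:2}--\ref{sec:5}}.
Write $F=\|\bm\Sigma\|_{\rm F}$ and $x_0=t_0-1$.
Limits are taken under the following assumption.

\begin{assumption}\label{ass1}
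The model \eqref{MAR} holds and $n\to\infty$ with $q$ fixed.
All of $p$, $\bm X$, $\bm\mu$, $\bm\alpha$, $\bm\Gamma$, and $\bm\Lambda$ may depend on $n$ arbitrarily.
\end{assumption}

Let the columns of the $n\times N$ matrix $\bm C$ be an orthonormal basis of the orthogonal complement of $\bm 1_n$.
Put $\bm P=\bm C'\bm X(\bm X'\bm X)^{-1}\bm X'\bm C$ and $\bm a=\bm C'\bm X\bm\alpha$.
Then $\bm P$ is a projection of rank $q$, $\bm P\bm a=\bm a$, and $\|\bm a\|^2=c$.
With independent $\bm\xi_1,\dots,\bm\xi_p\sim\mathcal N_N(\bm 0_N,\bm I_N)$ and $\bm s=\bm a+\bm\xi_1$, we have
\begin{equation}\label{canon}
\bm C'\bm Y=(\bm s,\sqrt{\lambda_2}\bm\xi_2,\dots,\sqrt{\lambda_p}\bm\xi_p)\bm\Gamma',\qquad
\bm G:=\bm C'\bm Y\bm Y'\bm C=\bm s\bm s'+\sum_{j=2}^p\lambda_j\bm\xi_j\bm\xi_j'.
\end{equation}
Let $\bm u_1,\dots,\bm u_N$ be orthonormal eigenvectors of $\bm G$ in decreasing order of the eigenvalues, and put
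\[ b_i=(\bm u_i'\bm s)^2 .\]
The nonzero eigenvalues of $\bm G$ are simple almost surely, and $b_i=0$ for $p<i\le N$.
We also set $b_i=0$ for $i>N$.
With $\bm G_0=\bm G-N^{-1}\tr(\bm G)\bm I_N$, the statistics become
\[
T_0=N\tr(\bm P\bm G_0),\qquad V=\|\bm G_0\|_{\rm F}^2,\qquad T_k=N\sum_{i=1}^k\bm u_i'\bm P\bm u_i .
\]

We collect three elementary facts.

\begin{lemma}\label{lem:cx}
Let $\bm\Pi$ be a uniformly distributed projection of rank $k$ in $\mathbb R^d$, let $\bm M$ be a fixed symmetric matrix, and let $\bm Z$ be a $d\times k$ matrix of independent standard normal variables.
Then $\E[f(d\tr(\bm M\bm\Pi))]\le\E[f(\tr(\bm Z'\bm M\bm Z))]$ for every convex $f$.
In particular, $d\tr(\bm M\bm\Pi)$ has mean $k\tr(\bm M)$ and variance at most $2k\|\bm M\|_{\rm F}^2$.
\end{lemma}

\begin{proof}
Write $\bm Z=\bm O(\bm Z'\bm Z)^{1/2}$.
The frame $\bm O$ is uniform and independent of $\bm Z'\bm Z$, whose mean is $d\bm I_k$.
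Thus $\E[\tr(\bm Z'\bm M\bm Z)\mid\bm O]=d\tr(\bm M\bm O\bm O')$, and the Jensen inequality applies.
\end{proof}

For $\bm e$ uniform on the unit sphere of $\mathbb R^N$, a comparison of even moments gives
\begin{equation}\label{sphere}
\E[\exp(\bm y'\bm e)]\le\exp\{\|\bm y\|^2/(2N)\},\qquad \bm y\in\mathbb R^N .
\end{equation}

\begin{lemma}\label{lem:contig}
Suppose that $c=O(\sqrt N)$.
If events determined by $(b_1,\dots,b_N)$ have probability tending to one under $H_0$, then the same is true under the alternative.
\end{lemma}

\begin{proof}
The matrix $\bm G-\bm s\bm s'$ is orthogonally invariant and independent of $\bm s$.
Hence the law of $(b_i)$ does not change when $\bm a$ is replaced by $\sqrt c\,\bm e$.
The likelihood ratio of this mixture has null second moment $\E[\exp(c\bm e'\tilde{\bm e})]\le\exp\{c^2/(2N)\}$, where $\tilde{\bm e}$ is an independent copy of $\bm e$.
The Cauchy--Schwarz inequality finishes the proof.
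\end{proof}

\begin{lemma}\label{lem:trace}
If $c/F\to\infty$, then $T_0/\sqrt V\to\infty$ in probability.
\end{lemma}

\begin{proof}
Let $\bm H=\sum_{j=1}^p\lambda_j(\bm\xi_j\bm\xi_j'-\bm I_N)$, so that
$\bm G-\tr(\bm\Sigma)\bm I_N=\bm H+\bm a\bm a'+\bm a\bm\xi_1'+\bm\xi_1\bm a'$.
The variable $\tr((N\bm P-q\bm I_N)\bm H)$ has mean zero and variance at most $2qN^2F^2$.
Since $F\ge1$,
\[ T_0=(N-q)(c+2\bm a'\bm\xi_1)+O_P(NF)=Nc(1+o_P(1)). \]
Also $\E[\|\bm H\|_{\rm F}^2]=N(N+1)F^2$, so $\sqrt V=O_P(NF+c+\sqrt{Nc})=o_P(Nc)$.
\end{proof}

\section{A test based on leading principal components of $\bm S_T$}\label{sec:3}

Fix a level $\alpha_0\in(0,1)$.
For a positive integer $k_0$, put
\[
k_l=\min\{2^{l-1}k_0,\,p,\,N\},\qquad y_l=\log\frac{2l(l+1)}{\alpha_0},\qquad l=1,2,\dots.
\]
Let $\varphi(k_0)$ be the test that rejects $H_0$ if
\begin{equation}\label{test}
T_0>2\sqrt{qV/\alpha_0}
\quad\mbox{or}\quad
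T_{k_l}>qk_l+2\sqrt{qk_ly_l}+2y_l\ \mbox{ for some } l\ge1.
\end{equation}
The scan can stop once $k_l$ reaches $\min\{p,N\}$.

We use Lemma~1 of Laurent and Massart (2000).
It states that, for independent standard normal $Z_j$, weights $0\le h_j\le1$, and $y>0$, each of the events
\begin{equation}\label{LM}
\pm\sum_jh_j(Z_j^2-1)>2\Bigl(y\sum_jh_j^2\Bigr)^{1/2}+2y
\end{equation}
has probability at most $e^{-y}$.
It is a Chernoff bound, so it also holds for any variable with a smaller moment generating function.

\begin{theorem}\label{thm:level}
For every $n>q+1$, $p$, $k_0$, $\bm\mu$, and $\bm\Sigma$, the test $\varphi(k_0)$ rejects with probability at most $\alpha_0$ under $H_0$.
\end{theorem}

\begin{proof}
Under $H_0$, the matrix $\bm G$ is orthogonally invariant.
We may therefore regard $\bm G$ as fixed and $\bm P$ as uniformly distributed.
By Lemma~\ref{lem:cx} and the Chebyshev inequality, the first event in \eqref{test} has probability at most $\alpha_0/2$.
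By the same lemma, the moment generating function of $T_k$ is at most that of $\chi^2_{qk}$.
So the remaining events have total probability at most $\sum_le^{-y_l}=\alpha_0/2$.
\end{proof}

The following inequalities will be needed to study the power.

\begin{lemma}\label{lem:r}
It holds that $1\le\sqrt\kappa\le\sqrt Nx_0\le r\le F$ and $t_0\ge F/\sqrt N$.
If $F^2\ge4N$, then $r\ge F/2$.
\end{lemma}

\begin{proof}
Let $\theta_j=x_0/(t_0-\lambda_j)\in(0,1]$, so that $\theta_1=1$.
Then $\kappa=\sum\lambda_j^2\theta_j^3$, $Nx_0^2=\sum\lambda_j^2\theta_j^2$, and $r=Nx_0^2/\sqrt\kappa$.
This gives the first three inequalities, and the Cauchy--Schwarz inequality gives $r^2\le\sum\lambda_j^2\theta_j\le F^2$.
Equation \eqref{t0} yields $N\ge F^2/t_0^2$.
If $F^2\ge4N$, then $t_0\ge2$, and $r\ge\sqrt Nx_0\ge\sqrt Nt_0/2\ge F/2$.
\end{proof}

\section{Sample principal components under general eigenvalues}\label{sec:4}

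This section proves two facts about $(b_i)$ under $H_0$.
Theorem~\ref{thm:ipr} bounds $\sum b_i^2$ from above and leads to the impossibility result.
Theorem~\ref{thm:mass} bounds the sum of the leading $b_i$ from below and leads to the power of $\varphi(k_0)$.

Throughout the section, $H_0$ holds and $F^2\le4N$.
The latter restriction will be removed in Section~\ref{sec:5}.
The letter $C$ denotes positive absolute constants, $C_m$ and $L_m$ denote constants depending only on $m$, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable.

\subsection{Deterministic estimates}

Let $\mathbb C_+$ be the upper half-plane, and put
\[
\psi(t)=Nt+\sum_{j=1}^p\frac{\lambda_j^2}{t-\lambda_j},\qquad
\phi_m(t)=\sum_{j=1}^p\frac{\lambda_j^2}{|t-\lambda_j|^m}.
\]
For each $z=\tau+\ii\eta\in\mathbb C_+$, the equation $\psi(t)=z$ has a unique solution $t=t(z)$ in $\mathbb C_+$, and $1/t(z)=\int(z-\ell)^{-1}\nu(d\ell)$ for a positive measure $\nu$ of mass $N$.
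This is the Marchenko--Pastur equation for the Stieltjes transform $-1/t$ at the point $(z+\tr(\bm\Sigma))/N$; see Silverstein and Bai (1995).
Define the following functions of $z$:
\[
v=\im t,\qquad x=|t-1|,\qquad K=\frac{\eta v}{|t|^2},\qquad L=\frac{\eta v^2}{x},\qquad A=\frac{v\phi_3(t)}{|\psi'(t)|}.
\]
Taking imaginary parts in $\psi(t)=z$ gives $\eta=v(N-\phi_2(t))$.
Hence
\begin{equation}\label{basic}
\phi_2(t)<N,\qquad v\ge\eta/N,\qquad |t-z/N|\le F\sqrt{\phi_2(t)}/N\le2 .
\end{equation}
Every analytic $f:\mathbb C_+\to\mathbb C_+$ satisfies the Schwarz--Pick inequality $|f'(z)|\le\im f(z)/\eta$.
Consequently, $\eta\im f$ is nondecreasing and $\im f/\eta$ is nonincreasing in $\eta$.

For real $d>0$, put $D_d=\psi'(1+d)=N-\phi_2(1+d)$.
This function is increasing and concave, with derivative $2\phi_3(1+d)$.
It vanishes at $x_0$, and $\phi_3(t_0)=\kappa/x_0^3\le8\phi_3(1+2x_0)$.
Concavity therefore gives, for $d\ge2x_0$,
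\begin{equation}\label{conc}
\frac{\kappa}{4x_0^2}\le D_d\le\frac{2\kappa d}{x_0^3},\quad
D_{2d}\le3D_d,\quad
d\phi_3(1+d)\le D_d,\quad
\psi(1+d)-\psi(t_0)\ge\frac{dD_d}{4}.
\end{equation}

Parts (i) and (ii) of the next lemma use that $\lambda_1$ is the {\em largest} eigenvalue.
They take the place of regularity assumptions on the spectrum.

\begin{lemma}\label{lem:geom}
The following hold for $z\in\mathbb C_+$.
\begin{itemize}
\item[(i)] We have $x>x_0$. If $x\le d$, then $|z-\psi(1+2d)|\le8dD_{2d}$.
\item[(ii)] We have $A\le2x/v$.
\item[(iii)] We have $\psi(t+v\zeta)-z=v\psi'(t)\zeta f(\zeta)$, where $f$ is analytic and $|f-1|\le1/2$ on $|\zeta|\le1/10$.
\item[(iv)] The function $L/\sqrt\eta$ is nondecreasing in $\eta$, and $|\nabla\log L|\le4/\eta$.
\item[(v)] If $d\ge2x_0$, $0<\epsilon\le1/4$, and $z=\psi(1+d)+\ii\epsilon dD_d$, then
\[ |t-1-d|\le\epsilon d,\qquad v\ge\epsilon d/2,\qquad A\le C\epsilon,\qquad L\ge\epsilon^3d^2D_d/C. \]
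\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho_j=(t-\lambda_j)^{-1}$.
A direct calculation gives
\begin{equation}\label{psi1}
\re\psi'(t)=\frac\eta v+2v^2\phi_4(t),\qquad
\im\psi'(t)=2v\sum_j\lambda_j^2(\re t-\lambda_j)|\rho_j|^4 .
\end{equation}

(i) Since $|t-\lambda_j|\le1+x-\lambda_j$, we have $\phi_2(1+x)\le\phi_2(t)<N$, and so $x>x_0$.
Let $x\le d$ and $\sigma_j=(1+2d-\lambda_j)^{-1}$.
Then $\sigma_j^{-1}-|\rho_j|^{-1}\ge d$, whence $|\rho_j-\sigma_j|\le3d\sigma_j|\rho_j|\le3(|\rho_j|-\sigma_j)$.
It follows that
\[
\left|\frac{z-\psi(1+2d)}{t-1-2d}\right|
=\Bigl|D_{2d}+\sum_j\lambda_j^2\sigma_j(\sigma_j-\rho_j)\Bigr|
\le D_{2d}+\frac32\sum_j\lambda_j^2(|\rho_j|^2-\sigma_j^2)\le\frac52D_{2d}.
\]
It remains to use $|t-1-2d|\le3d$.

(ii) We have $|t-\lambda_j|\le1+x-\lambda_j\le\re t-\lambda_j+2x$.
By \eqref{psi1},
\[ v\phi_3(t)\le\tfrac12\im\psi'(t)+2xv\phi_4(t)\le(\tfrac12+x/v)|\psi'(t)|, \]
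and $v\le x$.

(iii) With $\tilde\rho_j=(t+v\zeta-\lambda_j)^{-1}$,
\[
\frac{\psi(t+v\zeta)-z}{v\zeta}=\psi'(t)+v\zeta\sum_j\lambda_j^2\rho_j^3-(v\zeta)^2\sum_j\lambda_j^2\rho_j^3\tilde\rho_j .
\]
The inequality $|e^{-3\ii\vartheta}-\cos\vartheta|\le5\sin\vartheta$ for $0\le\vartheta\le\pi$ shows that
$|\rho_j^3-(\re t-\lambda_j)|\rho_j|^4|\le5v|\rho_j|^4$.
By \eqref{psi1}, the second term has modulus at most $3|\zeta||\psi'(t)|$.
Since $|\tilde\rho_j|\le2|\rho_j|$, the third has modulus at most $|\zeta|^2|\psi'(t)|$.

(iv) We have $\partial v/\partial\eta=\re(1/\psi'(t))>0$, and $\eta v/x^2=\eta\im\{1/(1-t)\}$ is nondecreasing.
Thus $L^2/\eta=v^3\cdot\eta v/x^2$ is nondecreasing.
The gradient bound follows from $|t'|\le v/\eta$ and $v\le x$.

(v) For $d>x_0$, the local inverse of $\psi$ at $1+d$ maps nearby points of $\mathbb C_+$ into $\mathbb C_+$, because $D_d>0$.
So $t(z)$ extends analytically across $(\psi(t_0),\infty)$, with real values larger than one.
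The Nevanlinna representation of $t$ gives
\[
t'(z)=\frac1N+\int\frac{\tilde\nu(d\ell)}{(z-\ell)^2},\qquad
\frac v\eta=\frac1N+\int\frac{\tilde\nu(d\ell)}{|z-\ell|^2}
\]
for a positive measure $\tilde\nu$.
By Stieltjes inversion, neither $\nu$ nor $\tilde\nu$ charges $(\psi(t_0),\infty)$.
At the given point, $t'(\tau)=1/D_d$, and $\eta\le\tau-\psi(t_0)$ by \eqref{conc}.
Hence $|t(z)-t(\tau)|\le\eta/D_d$ and $1/(2D_d)\le v/\eta\le1/D_d$.
This gives the first two claims and the bound on $L$.
Finally, $|\psi'(t)|\ge\eta/v\ge D_d$ and $\phi_3(t)\le C\phi_3(1+d)\le CD_d/d$, which gives the bound on $A$.
\end{proof}

\subsection{A local law}

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\bm H=\bm G-\tr(\bm\Sigma)\bm I_N$, and put
\[
\bm R=(z\bm I_N-\bm H)^{-1},\qquad g=\tr(\bm R),\qquad \hat t=\frac1g,\qquad \zeta=\frac{\hat t-t}{v}.
\]
Let $\theta=1/20$ and $\mathcal E(z)=\{|\zeta|\le\theta\}$.
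On $\mathcal E(z)$,
\begin{equation}\label{gdiff}
\eta|g-1/t|\le\tfrac{20}{19}K|\zeta| .
\end{equation}

Let $\Omega=\{\|\bm H\|_{\rm op}\le32N\}$.
Applying \eqref{LM} with $y=4N$ to the quadratic form of $\bm H$ on a $1/4$-net of the sphere with at most $9^N$ points, we get $\PP(\Omega^c)\le2e^{-N}$.
On $\Omega$, the points $z-\ell_i$ lie in the disc of radius $32N$ around $z$.
If $\eta>32N$, so does their harmonic mean $N\hat t$, because inversion maps this disc to a disc.
Together with \eqref{basic}, this gives
\begin{equation}\label{start}
|\zeta|\le34N/\eta<\theta/4\qquad\mbox{on $\Omega$, if }\eta\ge10^4N .
\end{equation}
We work on $\mathcal D=\{z\in\mathbb C_+:|\tau|\le40N,\ \eta\le2\cdot10^4N\}$.
There $|t|\le C$, so Lemma~\ref{lem:geom}(ii) and $v\le x$ give
\begin{equation}\label{KL}
K\ge L/C,\qquad (A+\sqrt A)/K\le C/L .
\end{equation}
Define $U_j=U_j(z)$ by
\[ \|\bm R\bm\xi_j\|^2=\frac{vU_j}{\eta|t-\lambda_j|^2}. \]

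\begin{lemma}\label{lem:U}
Let $m\ge1$ and $z\in\mathcal D$ with $L\ge L_m$.
Then, for every $j$,
\[ \|U_j1_{\mathcal E(z)}\|_m\le C_m,\qquad \PP(\mathcal E(z),\,U_j<1/5)\le C/L. \]
\end{lemma}

\begin{proof}
Let $\bm R_j=(z\bm I_N-\bm H+\lambda_j\bm\xi_j\bm\xi_j')^{-1}$, which is independent of $\bm\xi_j$.
Put $Q=\bm\xi_j'\bm R_j\bm\xi_j$, $g_0=1/t$, and $y=|\im g_0|=K/\eta$.
The Sherman--Morrison formula gives $\bm R\bm\xi_j=\bm R_j\bm\xi_j/(1-\lambda_jQ)$.
Since $\eta\|\bm R_j\bm\xi_j\|^2=|\im Q|$, we obtain
\[
U_j=\frac{|\im Q|}{y}\,\frac{|1-\lambda_jg_0|^2}{|1-\lambda_jQ|^2},\qquad
|g-\tr(\bm R_j)|=\frac{\lambda_j|\bm\xi_j'\bm R_j^2\bm\xi_j|}{|1-\lambda_jQ|}\le\frac1\eta=\frac yK .
\]
If $K\ge8$, then by \eqref{gdiff} the event $\mathcal E(z)$ implies $|\tr(\bm R_j)-g_0|\le y/4$.
We condition on an $\bm R_j$ with this property.

We have $\|\bm R_j\|_{\rm F}^2=|\im\tr(\bm R_j)|/\eta\le2y^2/K$, so $\|Q-\tr(\bm R_j)\|_m\le C_my/\sqrt K$.
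Moreover, $|\im Q|/y=\sum_ih_iZ_i^2$ with independent standard normal $Z_i$, $0\le h_i\le1/K$, and $\sum h_i\ge3/4$.
By concavity of the logarithm, its Laplace transform at $u>0$ is at most $(1+2u/K)^{-3K/8}$.
Integrating against $u^{m-1}$ shows that $\|y/|\im Q|\|_m\le C_m$ when $K\ge8m$.
Since $|1-\lambda_jQ|\ge\lambda_j|\im Q|$,
\[ U_j\le\frac{|\im Q|}{y}\left(1+\frac{|Q-g_0|}{|\im Q|}\right)^2 . \]
The H\"older inequality and \eqref{KL} now give the first claim.

Outside an event of conditional probability $C/K$, we have $|Q-g_0|\le y/2$.
Then $|\im Q|\ge y/2$ and $|1-\lambda_jQ|\le\frac32|1-\lambda_jg_0|$, so $U_j\ge2/9$.
This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:local}
Let $m$ be a positive even integer and $z\in\mathcal D$ with $L\ge L_m$.
Then
\[
\|\zeta1_{\{|\zeta|\le\theta/2\}}\|_m\le C_m\frac{A+\sqrt A}{K},\qquad
\PP(\Omega,\,|\zeta|>\theta/2)\le C_mL^{-m}.
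\]
\end{lemma}

\begin{proof}
Let $\Psi=\Psi(g)$ be smooth with compact support in the lower half-plane, and let $\partial,\bar\partial$ be the Wirtinger derivatives in $g$.
As functions of $\bm\xi_j$,
\[
{\rm div}(\bm R\bm\xi_j)=g+\lambda_jg\,\bm\xi_j'\bm R\bm\xi_j+\lambda_j\bm\xi_j'\bm R^2\bm\xi_j,\qquad
\nabla g=2\lambda_j\bm R^2\bm\xi_j .
\]
Gaussian integration by parts therefore gives
\[
\E[\{(1-\lambda_jg)\bm\xi_j'\bm R\bm\xi_j-g\}\Psi]
=\lambda_j\E[\bm\xi_j'\bm R^2\bm\xi_j\,\Psi+2\bm\xi_j'\bm R^3\bm\xi_j\,\partial\Psi+2\bm\xi_j'\bm R\bar{\bm R}^2\bm\xi_j\,\bar\partial\Psi].
\]
Take $\Psi=w_j\Phi$, where $w_j=\lambda_j/(1-\lambda_jg)$ and $\Phi$ is a function of the same kind as $\Psi$, and sum over $j$.
We have $\sum_j\lambda_j\bm\xi_j'\bm R\bm\xi_j=(z+\tr(\bm\Sigma))g-N$ and $w_j=\lambda_j+\lambda_j^2/(\hat t-\lambda_j)$.
Using also $\partial w_j=w_j^2$ and $\|\bm R\|_{\rm op}\le1/\eta$, we obtain
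\begin{equation}\label{loop}
|\E[g\{\psi(\hat t)-z\}\Phi]|
\le2\sum_j\lambda_j\E\left[|w_j|\,\|\bm R\bm\xi_j\|^2\left(|\Phi|+\frac{|w_j\Phi|+|\partial\Phi|+|\bar\partial\Phi|}{\eta}\right)\right].
\end{equation}

Fix a smooth $\chi:\mathbb C\to[0,1]$ equal to one on $|\zeta|\le\theta/2$ and to zero on $|\zeta|\ge\theta$.
With $f$ from Lemma~\ref{lem:geom}(iii), put
\[ \Xi=\chi(\zeta)|\zeta|,\qquad \Phi=\hat t\,\chi(\zeta)^m\,\bar\zeta\,|\zeta|^{m-2}/f(\zeta). \]
The left-hand side of \eqref{loop} is then $v|\psi'(t)|\E[\Xi^m]$.
On $\mathcal E(z)$, we have $|f'|\le C$ by the Cauchy estimate, and $|d\zeta/dg|=|\hat t|^2/v\le C\eta/K$.
Thus, on this event,
\begin{gather*}
|\Phi|\le C|t|\Xi^{m-1},\qquad |\partial\Phi|+|\bar\partial\Phi|\le C_m\frac{\eta|t|}{K}\Xi^{m-2},\\
|w_j|\le\frac{C\lambda_j|t|}{|t-\lambda_j|},\qquad |w_j|\le\frac1{|\im g|}\le\frac{C\eta}{K}.
\end{gather*}
Outside it, $\Phi$ and its derivatives vanish.
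Since $v|t|^2/\eta=v^2/K$, Lemma~\ref{lem:U} and the H\"older inequality turn \eqref{loop} into
\[
v|\psi'(t)|\,\|\Xi\|_m^m\le C_m\frac{v^2\phi_3(t)}{K}\left(\|\Xi\|_m^{m-1}+\frac{\|\Xi\|_m^{m-2}}{K}\right).
\]
That is, $\|\Xi\|_m^2\le C_m(A/K)(\|\Xi\|_m+1/K)$, which proves the first claim.

For the second claim, move $z$ vertically upward.
The Schwarz--Pick inequality for $t$ and $\hat t$ gives $|\partial\zeta/\partial\log\eta|\le2+2|\zeta|$.
Suppose that $\Omega$ occurs and $|\zeta(z)|>\theta/2$.
By \eqref{start}, $|\zeta|$ falls below $\theta/4$ before the height reaches $10^4N$.
So it stays in $[\theta/4,\theta/2]$ on a set of heights of logarithmic length at least $\theta/12$.
The Markov inequality, the first claim, \eqref{KL}, and Lemma~\ref{lem:geom}(iv) bound the probability of this by
\[
C_m\int_\eta^{10^4N}L(\tau+\ii h)^{-m}\frac{dh}{h}
\le C_mL(z)^{-m}\int_\eta^\infty\Bigl(\frac\eta h\Bigr)^{m/2}\frac{dh}{h}.
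\]
The last integral equals $2/m$.
\end{proof}

\subsection{Spread of the first principal component}

Put
\[
W(z)=\eta^2\|\bm R\bm\xi_1\|^2=\sum_{i=1}^N\frac{\eta^2b_i}{|z-\ell_i|^2},\qquad W_0(z)=\frac{\eta v}{x^2},
\]
so that $W=U_1W_0$.

\begin{theorem}\label{thm:ipr}
Under $H_0$, if $F^2\le4N$ and $N$ exceeds an absolute constant, then
\[ \E\Bigl[1_\Omega\sum_{i=1}^Nb_i^2\Bigr]\le\frac{C\kappa}{x_0^4}=\frac{CN^2}{r^2}. \]
\end{theorem}

\begin{proof}
Let $L_*\ge1$ be large enough for Lemma~\ref{lem:U} with $m=4$ and Lemma~\ref{lem:local} with $m=20$.
We first show that
\begin{equation}\label{W2}
\E[1_\Omega W(z)^2]\le CW_0(z)^2\qquad\mbox{for $z\in\mathcal D$ with }L(z)\ge L_* .
\end{equation}
Let $z_l=\tau+\ii2^l\eta$.
On $\Omega$, by \eqref{start}, there is a smallest $l\ge0$ for which $\mathcal E(z_l)$ occurs, and $z_l\in\mathcal D$ for this $l$.
Since $W$ is nondecreasing and $W_0/\eta^2$ is nonincreasing in $\eta$, we have $W(z)\le4^lW_0(z)U_1(z_l)$.
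For $l\ge1$, Lemmas~\ref{lem:local} and \ref{lem:geom}(iv) give $\PP(\Omega\setminus\mathcal E(z_{l-1}))\le C2^{-10l}$.
By Lemma~\ref{lem:U} and the Cauchy--Schwarz inequality, the left-hand side of \eqref{W2} is at most $CW_0(z)^2\sum_{l\ge0}16^l2^{-5l}$.
This proves \eqref{W2}.

Next, let $\mathcal S=\{z\in\mathcal D:L_*\le L(z)\le4L_*\}$, which is a deterministic set.
For $|\tau|\le32N$, we have $L\to0$ as $\eta\to0$, and $L\ge N/C\ge2L_*$ at $\eta=N$, by \eqref{basic}.
On $\Omega$, each $\ell_i$ therefore has a height $\eta_i\le N$ with $L(\ell_i+\ii\eta_i)=2L_*$.
By Lemma~\ref{lem:geom}(iv), the disc of radius $\eta_i/10$ around $\ell_i+\ii\eta_i$ lies in $\mathcal S$.
Since $W^2\ge\sum_ib_i^2\eta^4|z-\ell_i|^{-4}$, integration of the $i$-th term over the $i$-th disc gives
\[ \sum_ib_i^2\le C\int_{\mathcal S}W(z)^2\,\frac{d\tau\,d\eta}{\eta^2}\qquad\mbox{on }\Omega. \]
We have $W_0^2/\eta^2=L/(\eta x^3)$, so \eqref{W2} yields
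\[ \E\Bigl[1_\Omega\sum_ib_i^2\Bigr]\le C\int_{\mathcal S}\frac{d\tau\,d\eta}{\eta x^3}. \]

Finally, split $\mathcal S$ according to $d/2<x\le d$, where $d=2^lx_0$ and $l\ge1$.
By Lemma~\ref{lem:geom}(i), these pieces cover $\mathcal S$, and on each piece $\tau$ lies in an interval of length $16dD_{2d}\le64\kappa d^2/x_0^3$.
For fixed $\tau$, the integral of $d\eta/\eta$ over $\mathcal S$ is at most $\log16$ by Lemma~\ref{lem:geom}(iv).
Each piece thus contributes at most $C\kappa/(dx_0^3)$.
Summation over $l$ proves the theorem.
\end{proof}

To locate the large $b_i$ among the leading indices, we need to exclude sample eigenvalues far above $\psi(t_0)$.

\begin{lemma}\label{lem:edge}
If $M$ exceeds an absolute constant, then $\PP(\Omega,\ \ell_1\ge\psi(1+Mx_0))\le C/M$.
\end{lemma}

\begin{proof}
Let $d\ge Mx_0$ satisfy $\tau:=\psi(1+d)\le32N$.
Put $n_d=d^2D_d$, $\epsilon=n_d^{-3/10}$, and $\eta=\epsilon dD_d$.
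By \eqref{conc}, $n_d\ge(d/x_0)^2/4$, so $\epsilon\le1/8$ for large $M$.
Since $d\le32$, the points $\tau+\ii\eta$ and $\tau+2\ii\eta$ lie in $\mathcal D$.
At both, Lemma~\ref{lem:geom}(v) gives $L\ge n_d^{1/10}/C$ and $A\le C\epsilon$.
Consider
\[
J=\eta|\im g(\tau+\ii\eta)|-\frac\eta2|\im g(\tau+2\ii\eta)|
=\sum_i\frac{3\eta^4}{\{(\tau-\ell_i)^2+\eta^2\}\{(\tau-\ell_i)^2+4\eta^2\}} .
\]
If $[\tau,\tau+\eta]$ contains an eigenvalue, then $J\ge3/10$.

Let $J_0$ be the same expression with $1/t$ in place of $g$.
The measure $\nu$ is supported to the left of $\psi(t_0)$, and $\int(\tau-\ell)^{-2}\nu(d\ell)=t'(\tau)/t(\tau)^2\le1/D_d$.
Hence, by \eqref{conc},
\[ J_0\le\frac{3\eta^4}{(dD_d/4)^2D_d}=48n_d^{-1/5}\le\frac1{10} \]
for large $M$.
By \eqref{gdiff}, $|J-J_0|\ge1/5$ requires $|\zeta|>\theta/2$ or $K|\zeta|\ge1/10$ at one of the two points.
Lemma~\ref{lem:local} with $m=10$ therefore gives
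\[ \PP(\Omega,\ \mbox{$[\tau,\tau+\eta]$ contains an eigenvalue})\le C(n_d^{-1}+\epsilon^5)\le C/n_d. \]

Since $D_{2d}\le3D_d$, this interval contains $\psi(1+d')$ for $d\le d'\le(1+\epsilon/3)d$.
So $Cn_d^{3/10}$ such intervals cover the part below $32N$ of $[\psi(1+d),\psi(1+2d)]$.
The sum of $Cn_d^{-7/10}$ over $d=2^lMx_0$, $l\ge0$, is at most $C/M$.
\end{proof}

\begin{theorem}\label{thm:mass}
There is an absolute constant $C_*$ with the following property.
Under $H_0$, if $F^2\le4N$, $N\to\infty$, $x_0\to0$, and $k/\kappa\to\infty$, then
\[ \PP\left(\frac1N\sum_{i=1}^kb_i\ge\frac{\sqrt\kappa}{C_*r}\right)\to1 . \]
\end{theorem}

\begin{proof}
Fix a large $M$, and let $d=Mx_0$ and $z=\psi(1+d)+\ii dD_d/4$.
Eventually $d\le1$, and then $0<\psi(1+d)\le2N+F\sqrt N\le4N$, so $z\in\mathcal D$.
Lemma~\ref{lem:geom}(v) and \eqref{conc} give
\[ L\ge M^2/C,\qquad W_0\ge D_d/50\ge\kappa/(200x_0^2),\qquad K\le\eta v\le M^3\kappa . \]
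By Lemmas~\ref{lem:U}, \ref{lem:local}, \ref{lem:edge} and Theorem~\ref{thm:ipr}, with probability at least $1-C/M-o(1)$,
\[
\mathcal E(z)\mbox{ occurs},\qquad U_1\ge1/5,\qquad \ell_1\le\tau,\qquad \sum_ib_i^2\le M\kappa/x_0^4 .
\]
On this event, the numbers $h_i=\eta^2|z-\ell_i|^{-2}\le1$ are nonincreasing in $i$, and $\sum h_i=\eta|\im g|\le2K$.
Thus $h_i\le2M^3\kappa/i$, and
\[
\sum_{i\le k}b_i\ge W(z)-\sum_{i>k}h_ib_i
\ge\frac{\kappa}{1000x_0^2}-\frac{2M^3\kappa}{\sqrt k}\cdot\frac{\sqrt{M\kappa}}{x_0^2}.
\]
For large $n$, the right-hand side is at least $\kappa/(2000x_0^2)=N\sqrt\kappa/(2000r)$.
Since $M$ is arbitrary, the theorem follows.
\end{proof}

\section{Detection boundary}\label{sec:5}

We now drop the restriction $F^2\le4N$.
The first theorem shows that effects below $r$ cannot be detected.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass1} hold, and suppose that $c/r\to0$.
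Let $\varphi$ be any test, possibly depending on $\bm X$, $\bm\Lambda$, and the alternative value $\bm\alpha$.
If $\sup_{\bm\mu,\bm\Gamma}\E_{\bm\mu,\bm 0_q,\bm\Gamma,\bm\Lambda}[\varphi]\le\alpha_0$, then
\[ \limsup_{n\to\infty}\ \inf_{\bm\mu,\bm\Gamma}\E_{\bm\mu,\bm\alpha,\bm\Gamma,\bm\Lambda}[\varphi]\le\alpha_0 . \]
\end{theorem}

\begin{proof}
Under both hypotheses, let $\bm\Gamma$ be Haar distributed and let $\bm\mu\sim\mathcal N_p(\bm 0_p,(\bm I_p-\bm\Sigma)/n)$ given $\bm\Gamma$.
The sample mean is then $\mathcal N_p(\bm 0_p,\bm I_p/n)$ and independent of $\bm C'\bm Y$.
By \eqref{canon}, the conditional law of $\bm C'\bm Y$ given $\bm G$ is the same under both hypotheses.
It thus suffices to show that the total variation distance between the two laws of $\bm G$ tends to zero.

First, we reduce to the case $F^2\le4N$.
If $F^2>4N$, let $\tilde N=\lceil F^2/4\rceil$, so that $N<\tilde N\le F^2/2$.
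The matrix $\bm G$ is a principal submatrix of the corresponding matrix of order $\tilde N$ in which $\bm a$ is padded with zeros.
Passing to $\tilde N$ can therefore only increase the distance.
By Lemma~\ref{lem:r}, the new values of $t_0$ and $r$ satisfy $\tilde t_0\ge\sqrt2$ and $\tilde r\ge\tilde N^{1/2}(\sqrt2-1)\ge F/5\ge r/5$.
So we may assume $F^2\le4N$, and then $c=o(r)=o(\sqrt N)$.

Let $\E_0$ denote expectation under $H_0$, and put
\[ Z=\frac cN\Bigl(\sum_ib_i-N\Bigr)+\frac{c^2}{2N^2}\sum_ib_i^2 . \]
Under $H_0$, we have $\sum b_i\sim\chi^2_N$, so Theorem~\ref{thm:ipr} shows that $Z\to0$ in probability.
Choose $\epsilon_n\to0$ such that $\mathcal A=\{Z\le\epsilon_n\}$ has null probability tending to one.
By Lemma~\ref{lem:contig}, its probability tends to one under the alternative as well.
The likelihood ratio of $(\bm s,\bm G)$ is $\mathcal L(\bm s)=\exp(\bm a'\bm s-c/2)$.
Thus $\mathcal L_{\mathcal A}=\E_0[1_{\mathcal A}\mathcal L(\bm s)\mid\bm G]$ satisfies $\E_0[\mathcal L_{\mathcal A}]\to1$, and its $L^1$ distance from the likelihood ratio of $\bm G$ tends to zero.

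Next, we bound the second moment of $\mathcal L_{\mathcal A}$.
Let $\sigma_i,\tilde\sigma_i$ be independent uniform signs, and let $\bm O$ be an independent Haar orthogonal matrix of order $N$.
Put $\bm s_\sigma=\sum_i\sigma_i(\bm u_i'\bm s)\bm u_i$.
Under $H_0$, the pair $(\bm O\bm s,\bm O\bm G\bm O')$ has the law of $(\bm s,\bm G)$.
Replacing $\bm O$ by $\bm O\sum_i\sigma_i\bm u_i\bm u_i'$ shows that $(\bm s_\sigma,\bm G)$ has this law too.
Neither operation changes $(b_i)$.
Hence $\mathcal L(\bm s)$ may be replaced, in the definition of $\mathcal L_{\mathcal A}$, by the average of $\mathcal L(\bm s_\sigma)$ over the signs.
The Jensen inequality and \eqref{sphere} give
\begin{align*}
\E_0[\mathcal L_{\mathcal A}^2]
&\le\E_0[1_{\mathcal A}\mathcal L(\bm s_\sigma)\mathcal L(\bm s_{\tilde\sigma})]
=e^{-c}\E_0[1_{\mathcal A}\exp\{\bm a'\bm O(\bm s_\sigma+\bm s_{\tilde\sigma})\}]\\
&\le e^{-c}\E_0\Bigl[1_{\mathcal A}\exp\Bigl\{\frac cN\sum_i(1+\sigma_i\tilde\sigma_i)b_i\Bigr\}\Bigr]
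\le\E_0[1_{\mathcal A}e^Z]\le e^{\epsilon_n},
\end{align*}
where $\cosh u\le\exp(u^2/2)$ was used.
Therefore $\E_0[(\mathcal L_{\mathcal A}-1)^2]\to0$, and the total variation distance tends to zero.
\end{proof}

The second theorem shows that the test of Section~\ref{sec:3} reaches this bound.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass1} hold, and let $k_0=O(\kappa)$.
If
\[ \frac{c}{r\sqrt{\log\log(16+\kappa/k_0)}}\to\infty, \]
then the power of $\varphi(k_0)$ tends to one.
In particular, this holds for $\varphi(\lceil\kappa\rceil)$ if $c/r\to\infty$, and for $\varphi(1)$ if $c/\{r\sqrt{\log\log(16+\kappa)}\}\to\infty$.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $c/F\to\infty$ or $c=O(F)$.
Lemma~\ref{lem:trace} settles the first case.
In the second case, $r/F\to0$.
Lemma~\ref{lem:r} then shows that $F^2\le4N$ eventually, $c=O(\sqrt N)$, $c\to\infty$, and $x_0\le r/\sqrt N\to0$.

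Put $\omega=\log\log(16+\kappa/k_0)$, so that $1\le\omega\le C\kappa$.
Let $M\to\infty$ so slowly that $Mx_0^2\to0$ and $Mr\sqrt\omega/c\to0$.
For large $n$, there is $l\ge1$ with $M\kappa\le2^{l-1}k_0\le2M\kappa$.
Let $k=k_l$, and note that $y_l=O(M\omega)$.
With $\Delta=c\sqrt\kappa/r$, we have
\begin{equation}\label{small}
\sqrt k+\sqrt{ky_l}+y_l=O(M\sqrt{\kappa\omega})=o(\Delta),\qquad
kc/N\le2Mx_0^2\Delta=o(\Delta).
\end{equation}

Put $\bm e=\bm s/\|\bm s\|$, $\bm\Pi=\sum_{i\le k}\bm u_i\bm u_i'$, and $B=\bm e'\bm\Pi\bm e=\|\bm s\|^{-2}\sum_{i\le k}b_i$.
We have $\|\bm s\|^2=N(1+o_P(1))$ and $N\|\bm P\bm e\|^2=c(1+o_P(1))$.
The truncation of $2^{l-1}k_0$ at $\min\{p,N\}$ does not change $\sum_{i\le k}b_i$.
By Theorem~\ref{thm:mass} and Lemma~\ref{lem:contig}, therefore, $cB\ge\Delta/(2C_*)$ with probability tending to one.

On this event, write $\bm\Pi=\bm f\bm f'+\bm\Pi_1$ with $\bm f=\bm\Pi\bm e/\sqrt B$.
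The vector $\bm f-\sqrt B\bm e$ is orthogonal to $\bm e$ and has norm at most one, and $\bm\Pi_1$ is a projection of rank $k-1$ in the orthogonal complement of $\bm e$.
Given $\bm s$ and $B$, the law of $\bm G$ is invariant under orthogonal maps that fix $\bm s$.
Hence $\|\bm P(\bm f-\sqrt B\bm e)\|^2$ has conditional mean at most $q/(N-1)$, and
\[ N\|\bm P\bm f\|^2\ge\tfrac12NB\|\bm P\bm e\|^2-O_P(1). \]
The same invariance makes $\bm\Pi_1$ conditionally uniform.
By Lemma~\ref{lem:cx} in dimension $N-1$, the variable $(N-1)\tr(\bm P\bm\Pi_1)$ has conditional mean $(k-1)(q-\|\bm P\bm e\|^2)$ and conditional variance at most $2qk$.
Adding the two parts, we get
\[ T_k-qk\ge\tfrac12cB(1+o_P(1))-O_P(\sqrt k+kc/N). \]
By \eqref{small}, this exceeds $2\sqrt{qky_l}+2y_l$ with probability tending to one.
\end{proof}

\begin{remark}
Since the sequences in Assumption~\ref{ass1} are arbitrary, both theorems hold uniformly.
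For each $\epsilon>0$, there are $C$ and $n_0$, depending only on $(q,\alpha_0,\epsilon)$, such that the following is true for all $n\ge n_0$, $p$, $\bm X$, and $\bm\Lambda$.
If $c\le r/C$, every test of level $\alpha_0$ has worst-case power over $(\bm\mu,\bm\Gamma)$ at most $\alpha_0+\epsilon$.
If $c\ge Cr$, the test $\varphi(\lceil\kappa\rceil)$ has power at least $1-\epsilon$.
Otherwise, a sequence of counterexamples would contradict one of the theorems.
\end{remark}

\section{Weak identifiability and large $p$, large $n$ regimes}\label{sec:6}

We return to general $\lambda_1$, write $x_0=t_0-\lambda_1$, and evaluate $r$ in some special cases.
The notation $a_n\asymp a_n'$ means that $a_n/a_n'$ is bounded away from zero and infinity.

If $p$ is bounded, Lemma~\ref{lem:r} gives $r\asymp\lambda_1$ and $\kappa=O(1)$, however fast $\lambda_1-\lambda_2$ decays.
Thus weak identifiability changes the order of the boundary only in growing dimension.
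The next result gives the cost of a multiple leading eigenvalue in any dimension.

\begin{corollary}\label{cor:cluster}
Suppose that $\lambda_1=\dots=\lambda_m>\lambda_{m+1}$ and $\sum_{j>m}\lambda_j^2/(\lambda_1-\lambda_j)^2\le(1-\epsilon)N$ for some $\epsilon\in(0,1)$.
Then $\lambda_1\sqrt m\le r\le\lambda_1\sqrt m/\epsilon$.
\end{corollary}

\begin{proof}
We have $\kappa\ge m$, and \eqref{t0} gives $Nx_0^2\le m\lambda_1^2/\epsilon$.
Now use \eqref{rk} and $r\ge\lambda_1\sqrt\kappa$.
\end{proof}

For one spike, the boundary changes at the threshold of Baik et al.\ (2005).

\begin{corollary}\label{cor:spike}
Suppose that $\lambda_2=\dots=\lambda_p=1$ and $p\to\infty$.
\begin{itemize}
\item[(i)] Let $n\asymp p^\delta$ with $\delta>0$, and $\lambda_1-1\asymp p^\beta$.
Then $r\asymp\lambda_1$ if $\delta>1-2\beta$, and $r\asymp\sqrt p$ if $\delta<1-2\beta$.
\item[(ii)] Let $n\asymp p$ and $\lambda_1=1+(1+\epsilon)\sqrt{(p-1)/N}$, where $\epsilon=\epsilon_n\ge-1$ is bounded.
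Then
\[
\begin{array}{lll}
r\asymp\sqrt{p|\epsilon|}, & \kappa\asymp p|\epsilon|^3 & \mbox{for } \epsilon\le-p^{-1/3},\\[1mm]
r\asymp p^{1/3}, & \kappa\asymp1 & \mbox{for } |\epsilon|\le p^{-1/3},\\[1mm]
r\asymp1/\epsilon, & \kappa\asymp1 & \mbox{for } \epsilon\ge p^{-1/3}.
\end{array}
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) If $\delta>1-2\beta$, Corollary~\ref{cor:cluster} applies with $m=1$ and $\epsilon=1/2$ for large $p$.
If $\delta<1-2\beta$, then $t_0-1\ge\sqrt{(p-1)/N}$, which is of larger order than $\lambda_1-1$.
So $r\ge\sqrt Nx_0\ge(1-o(1))\sqrt p$.
Also $r\le\|\bm\Sigma\|_{\rm F}\asymp\sqrt p$, because $\beta<1/2$.

(ii) Put $y=x_0\sqrt{N/(p-1)}$, which is bounded by Lemma~\ref{lem:r}.
Equation \eqref{t0} reads
\[ \frac{\lambda_1^2}{(p-1)y^2}=1-\frac1{(1+\epsilon+y)^2}. \]
Hence $\epsilon+y>0$ and $y^2(\epsilon+y)\asymp1/p$.
In the three ranges, this gives $y\asymp|\epsilon|$, $y\asymp p^{-1/3}$, and $y\asymp(p\epsilon)^{-1/2}$, respectively.
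By \eqref{rk}, $\kappa\asymp1+py^3$ and $r\asymp py^2/\sqrt\kappa$, and the claims follow.
\end{proof}

In the last two ranges of (ii), $\kappa$ is bounded, so the test $\varphi(1)$ attains the boundary without any knowledge of $\bm\Lambda$.
In the critical window, $\hat{\bm\gamma}_1$ is asymptotically orthogonal to $\bm\gamma_1$ under $H_0$ (Bloemendal et al., 2016).
Even so, the detectable effect is of order $p^{1/3}$, well below the scale $p^{1/2}$ of the trace test.

\section{Concluding remarks}\label{sec:7}

For the model \eqref{MAR} with normal errors and fixed $q$, we showed that the quantity $r$ in \eqref{rk} is the minimax detection boundary, whatever the dimension and the eigenvalues.
A combination of the trace test and principal component tests attains it and keeps its level in finite samples.
The allometric constraint improves on the scale of the trace test exactly when $r=o(\|\bm\Sigma\|_{\rm F})$, and this can happen when the first sample eigenvector is far from consistent.

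Three questions are left open.
We determined the order of the boundary, but not the limiting power when $c/r$ has a finite positive limit.
We did not show that the iterated logarithm is necessary when $\bm\Lambda$ is unknown.
Finally, the power results do not cover growing $q$ or non-normal errors.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\em Statist. Sinica} {\bf 6}, 311--329.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Probab.} {\bf 33}, 1643--1697.
\item Bartoletti, S., Flury, B.D. and Nel, D.G. (1999). Allometric extension. {\em Biometrics} {\bf 55}, 1210--1214.
\item Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. {\em Probab. Theory Related Fields} {\bf 164}, 459--552.
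\item Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for $\beta$-ensembles. {\em Comm. Math. Phys.} {\bf 390}, 1017--1079.
\item Dempster, A.P. (1958). A high dimensional two sample significance test. {\em Ann. Math. Statist.} {\bf 29}, 995--1010.
\item El Karoui, N. (2007). Tracy--Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. {\em Ann. Probab.} {\bf 35}, 663--714.
\item Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. {\em Probab. Theory Related Fields} {\bf 169}, 257--352.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.} {\bf 28}, 1302--1338.
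\item L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. {\em Biometrics} {\bf 52}, 964--970.
\item L\"auter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. {\em Ann. Statist.} {\bf 26}, 1972--1988.
\item Lee, J.O. and Schnelli, K. (2018). Local law and Tracy--Widom limit for sparse random matrices. {\em Probab. Theory Related Fields} {\bf 171}, 543--616.
\item Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. {\em Bernoulli} {\bf 26}, 2541--2571.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\em Statist. Sinica} {\bf 17}, 1617--1642.
\item Silverstein, J.W. and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. {\em J. Multivariate Anal.} {\bf 54}, 175--192.
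\item Silverstein, J.W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\em J. Multivariate Anal.} {\bf 54}, 295--309.
\item Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. {\em Ann. Statist.} {\bf 24}, 2477--2498.
\item Tarpey, T. and Ivey, C.T. (2006). Allometric extension for multivariate regression. {\em J. Data Sci.} {\bf 4}, 479--495.
\item Tsukuda, K. and Matsuura, S. (2024). Estimators for multivariate allometric regression model. arXiv:2402.11219.
\item Tsukuda, K. and Matsuura, S. (2026). Hybrid principal component analysis in multivariate allometric regression. arXiv:2606.30994.
\item Wang, R. and Xu, X. (2021). Least favorable direction test for multivariate analysis of variance in high dimension. {\em Statist. Sinica} {\bf 31}, 723--747.
\end{list}

\end{document}
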